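\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage[authoryear,round]{natbib}
\usepackage{times,amsmath,amsthm,amssymb,fullpage,bm,enumerate}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|_{2}}
\newcommand{\T}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bad}{\bm{1}_{\cB}}

\begin{document}

\title{A Short Proof of the $k$-way Co-occurrence Formula\\ for Word Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random walk model of text, the log probability of $k$ consecutive words is approximately an affine function of the squared norm of the sum of their embeddings.
This formula is due to Arora et al.\ for $k\leq 2$, and to Bollegala, Yoshida and Kawarabayashi for general $k$.
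The existing proof combines an induction over conditional expectations with two imported estimates, one for a rare event and one for an integral over the sphere.
We give a self-contained proof that averages a single pointwise inequality and writes the integral as a Poisson expectation.
It recovers the full error bound, and for fixed $k$ it improves the term $\widetilde{O}(1/d)$ to $O(1/d)$, where $d$ is the dimensionality.
The proof also allows $k$ to grow logarithmically with the size of the vocabulary, a range that we show to be optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Word embeddings are commonly fitted to co-occurrence counts, and generative models of text help to explain why such a fit is possible.
In the model of \citet{Arora2016}, words are emitted by a hidden discourse vector that moves slowly over the unit sphere in $\R^{d}$.
The main theorem of \citet[Theorem~1]{Bollegala2018} says that, under this model, words $w_{1},\ldots,w_{k}$ with embeddings $\vec{w}_{1},\ldots,\vec{w}_{k}$ satisfy
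\begin{equation}
\label{eq:known}
\log p(w_{1},\ldots,w_{k})=\frac{\norm{\vec{w}_{1}+\cdots+\vec{w}_{k}}^{2}}{2d}-k\log Z\pm\epsilon,
\qquad
\epsilon=O(k\epsilon_{z})+\widetilde{O}(1/d)+O(k^{2}\epsilon_{2}).
\end{equation}
The hypothesis is that the partition function is within a factor $1\pm\epsilon_{z}$ of a constant $Z$, except on a rare event. The parameter $\epsilon_{2}$ measures the speed of the walk.

Although the formula is simple, its proof has three laborious parts.
First, the contribution of the rare event is reduced to second moments of emission probabilities, which are bounded by a tail argument of \citet{Arora2016}.
Second, the motion of the discourse vector is removed by a backward induction over $k$ nested conditional expectations.
Third, an integral over the sphere is replaced by a Gaussian integral using Lemma~A.5 of \citet{Arora2016}.

None of this machinery is needed.
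Consider, for example, the rare event.
With a vocabulary of $n$ words, the probability we are estimating is about $n^{-k}$, whereas the rare event has probability $n^{-\Omega(\log n)}$.
On that event we can therefore afford to bound the conditional probability of the $k$ words by $1$.
Everywhere else, this conditional probability can be compared with a single exponential, one path of the walk at a time.

Our contributions are as follows.
\begin{itemize}
\item We prove~\eqref{eq:known} from one pointwise inequality and one Poisson identity (\S\ref{sec:main}).
The complete argument is in the Appendix.
It uses no lemma from either of the papers above, only the union bound, the Cauchy--Schwarz and Jensen inequalities, and the moments of standard distributions.

\item We determine how the term $\widetilde{O}(1/d)$ depends on $k$.
It is $O(k^{4}/d)$ for $k$ up to a constant multiple of $\log n$.
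Neither the exponent $4$ nor the order of this range can be improved (\S\ref{sec:sharp}).
\end{itemize}

\section{Related Work}

\citet{Arora2016} introduced the random walk model and proved~\eqref{eq:known} for $k=1,2$.
We keep two of their ideas: separating the event on which the partition function is close to $Z$, and comparing nearby discourses by the Cauchy--Schwarz inequality.
Their estimate on the complementary event treats small and large $d$ separately, and uses a Gaussian approximation and tail bounds in the latter case.
Our proof has no such step.

The closest work is that of \citet{Bollegala2018}, to whom the statement for general $k$ is due, and whose proof also uses the fact that $Z=O(n)$.
To reduce the rare event $\cB$ to the earlier estimate, they use an inequality of the form
$(\E[\bad\prod_{i}X_{i}])^{2}\leq\prod_{i}\E[X_{i}^{2}\bad]$ (display~(20) of the arXiv version).
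For $k\geq3$ this does not hold in general, since constant $X_{i}$ would give $\Pr[\cB]^{2}\leq\Pr[\cB]^{k}$.
Our proof avoids this step and confirms their conclusion.

Related formulas have been derived for syntactic word pairs~\citep{Frandsen2019}, search queries~\citep{Dippel2020}, knowledge graphs~\citep{Bollegala2021} and health records~\citep{Xu2023}.
The aim of those papers is to adapt the model to new data.
\citet{Frandsen2019} additionally require a uniform lower bound on the partition functions, while \citet{Dippel2020} and \citet{Bollegala2021} follow \citet{Arora2016} in handling them.
We are not aware of an earlier simplification of the proof of~\eqref{eq:known}.

The integral over the sphere is a classical object.
It normalises the von Mises--Fisher distribution, and its power series is essentially that of a modified Bessel function~\citep{Mardia2000}.
The upper bound in Lemma~\ref{lem:sphere} below is the standard sub-Gaussian bound for the sphere, and comparable lower bounds can be obtained by integrating the Bessel ratio inequalities of \citet{Amos1974}.
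We claim no novelty for the series or for such bounds.
Reading the series as a Poisson expectation lets us derive both bounds in a few lines.

\section{$k$-way Co-occurrence Probabilities}
\label{sec:main}

We work in the setting of \citet{Bollegala2018}.
The vocabulary $\cV$ has $n\geq d$ words, and each word $w$ has an embedding $\vec{w}\in\R^{d}$.
The discourse vectors $\vec{c}_{1},\vec{c}_{2},\ldots$ form a stationary random walk, with each $\vec{c}_{t}$ following the uniform distribution $\cC$ on the unit sphere.
Given the walk, words are emitted independently, the word at time $t$ being $w$ with probability
\begin{equation}
\label{eq:model}
\frac{\exp(\vec{w}\T\vec{c}_{t})}{Z_{c_{t}}},
\qquad\text{where}\qquad
Z_{c}=\sum_{w\in\cV}\exp(\vec{w}\T\vec{c}).
\end{equation}
We write $p(w_{1},\ldots,w_{k})$ for the probability that $w_{1},\ldots,w_{k}$ are emitted at times $1,\ldots,k$.
As in the original proof, the steps and the embeddings obey
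\begin{equation}
\label{eq:norms}
\norm{\vec{c}_{t+1}-\vec{c}_{t}}\leq\epsilon_{2}/\sqrt{d},
\qquad
\norm{\vec{w}}\leq\kappa\sqrt{d}\quad(w\in\cV),
\end{equation}
where $\kappa$ is a constant.
The hypothesis of the theorem is that, for some $Z>0$,
\begin{equation}
\label{eq:conc}
\Pr_{c\sim\cC}\left[\,\left|Z_{c}/Z-1\right|>\epsilon_{z}\right]\leq\delta,
\qquad
\delta\leq\exp(-a\log^{2}n).
\end{equation}
Here $a>0$ names the constant implicit in $\delta=\exp(-\Omega(\log^{2}n))$.
We may assume $a\leq1$, and we take the small parameters $\epsilon_{z}$ and $\delta$ to be at most $1/2$.
Throughout, $Z$ is the constant in~\eqref{eq:conc}.\footnote{The statement in \citet{Bollegala2018} also displays an expression for $Z$ as a sum over $\cV^{k}$. The $Z$ used in their proof, as in that of \citet{Arora2016}, is the one in~\eqref{eq:conc}.}

The only integral we need is $M(\vec{v})=\E_{c\sim\cC}[\exp(\vec{v}\T\vec{c})]$.

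\begin{lemma}[\textbf{Poisson form of the spherical average}]
\label{lem:sphere}
Let $\vec{v}\in\R^{d}$, let $N$ be a Poisson random variable with mean $\lambda=\norm{\vec{v}}^{2}/(2d)$, and put $r_{m}=\prod_{j=0}^{m-1}(1+2j/d)$. Then
\begin{equation}
\label{eq:poisson}
M(\vec{v})=\sum_{m\geq0}\frac{\lambda^{m}}{m!\,r_{m}}=e^{\lambda}\,\E[1/r_{N}].
\end{equation}
Consequently, $M(\vec{v})\geq1$ and $\lambda-\lambda^{2}/d\leq\log M(\vec{v})\leq\lambda$.
\end{lemma}

Comparing $Z^{k}p(w_{1},\ldots,w_{k})$ with $M(\sum_{i}\vec{w}_{i})$ then gives the main theorem.

\begin{theorem}
\label{the:main}
Assume~\eqref{eq:norms} and~\eqref{eq:conc}. For every $k\geq1$ and all $w_{1},\ldots,w_{k}\in\cV$,
\begin{equation}
\label{eq:main}
\left|\log p(w_{1},\ldots,w_{k})-\frac{\bigl\|\sum_{i=1}^{k}\vec{w}_{i}\bigr\|_{2}^{2}}{2d}+k\log Z\right|
\leq 2k\epsilon_{z}+\frac{C_{k}}{d}+\kappa\binom{k}{2}\epsilon_{2},
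\end{equation}
where $C_{k}$ depends only on $k$, $\kappa$ and $a$.
When $k\leq b\log n$, where $b=a/(16+4\kappa^{2})$, one can take $C_{k}=1+\kappa^{4}k^{4}/4$.
\end{theorem}

Both statements are proved in the Appendix.
For each fixed $k$, Theorem~\ref{the:main} is~\eqref{eq:known} with $O(1/d)$ in place of $\widetilde{O}(1/d)$.
It also gives~\eqref{eq:known} uniformly over $k\leq b\log n$, where the middle term is $O(\log^{4}n/d)$.
The proof does not use the Markov property, so it applies to any sequence of uniformly distributed discourse vectors with steps as in~\eqref{eq:norms}.

\section{Dependence on $k$}
\label{sec:sharp}

The term $\widetilde{O}(1/d)$ in~\eqref{eq:known} leaves its dependence on $k$ unstated.
In this section, which is not needed for the proof of Theorem~\ref{the:main}, we show that this dependence is unavoidable.
Put
\[
\lambda=\frac{\bigl\|\sum_{i=1}^{k}\vec{w}_{i}\bigr\|_{2}^{2}}{2d},
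\qquad
\eta=2k\epsilon_{z}+\kappa\binom{k}{2}\epsilon_{2},
\qquad
\Delta=\lambda-k\log Z-\log p(w_{1},\ldots,w_{k}),
\]
so that $\Delta$ is the amount by which the formula overestimates the log probability.

\begin{theorem}
\label{the:sharp}
Assume~\eqref{eq:norms} and~\eqref{eq:conc}.
\begin{enumerate}[(a)]
\item If $k\leq b\log n$, then $\Delta\geq\log\left(1+\frac{\lambda^{2}}{d+4\lambda+2}\right)-\eta-\frac{1}{d}$.
\item If $w_{1}=\cdots=w_{k}=w$, where $\norm{\vec{w}}=\sigma\sqrt{d}>0$, and $k\geq4\sigma^{-2}\log Z$, then $\Delta\geq\sigma^{2}k^{2}/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Expanding the product gives $r_{m}\geq1+m(m-1)/d$.
Using the identity $\E[N(N-1)f(N)]=\lambda^{2}\E[f(N+2)]$ and then Jensen's inequality,
\[
1-\E[1/r_{N}]
\geq\E\left[\frac{N(N-1)}{d+N(N-1)}\right]
=\E\left[\frac{\lambda^{2}}{d+(N+2)(N+1)}\right]
\geq\frac{\lambda^{2}}{d+\lambda^{2}+4\lambda+2}.
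\]
By~\eqref{eq:poisson}, $\lambda-\log M(\sum_{i}\vec{w}_{i})$ is therefore at least the logarithm in~(a).
By~\eqref{eq:compare} in the Appendix, it differs from $\Delta$ by at most $\eta+1/d$. This proves~(a).
For~(b), a probability is at most $1$, so $\Delta\geq\sigma^{2}k^{2}/2-k\log Z\geq\sigma^{2}k^{2}/4$.
\end{proof}

For a concrete example, draw $n$ independent standard Gaussian embeddings in dimension $d=\lfloor n^{1/4}\rfloor$, take a walk with $\epsilon_{2}\leq1/n$, and let $n\to\infty$.
With high probability every embedding has norm $(1+o(1))\sqrt{d}$, and by Lemma~2.1 of \citet{Arora2016}, condition~\eqref{eq:conc} holds with $\epsilon_{z}=\widetilde{O}(1/\sqrt{n})$.
Consider $k$ copies of one word.
For fixed $k$ we have $\eta=o(1/d)$, and part~(a) gives $\Delta\geq(k^{4}/4-1-o(1))/d$, so $C_{k}$ must grow at least like $k^{4}$.
Since $Z=O(n)$ by~\eqref{eq:Zbound}, part~(b) applies when $k=\lceil5\log n\rceil$ and gives $\Delta=\Omega(\log^{2}n)$.
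For this $k$, both $\eta$ and $(\log n)^{O(1)}/d$ tend to zero.
Hence~\eqref{eq:known} cannot hold uniformly in $k$ beyond a logarithmic range.

\section{Conclusion}

We gave a short, self-contained proof of the formula relating $k$-way co-occurrence probabilities to word embeddings.
A pointwise comparison replaces both the rare-event analysis and the induction along the walk, and a Poisson identity replaces the Gaussian approximation.
The resulting bound has the correct order in $k$ and $d$ in its $1/d$ term, and it holds with explicit constants over a range of $k$ that is optimal up to a constant factor.

\section*{Appendix}

This appendix contains the whole proof of Theorem~\ref{the:main}.

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
Write $\vec{g}\sim\mathcal{N}(0,I/d)$ as $\vec{g}=R\vec{c}$, where $R=\norm{\vec{g}}$ is independent of $\vec{c}\sim\cC$.
Since $dR^{2}$ is chi-squared with $d$ degrees of freedom, $\E[R^{2m}]=r_{m}$.
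Comparing coefficients of $t^{2m}$ in $\E[\exp(t\,\vec{v}\T\vec{g})]=\exp(\lambda t^{2})$ gives
\[
r_{m}\,\frac{\E[(\vec{v}\T\vec{c})^{2m}]}{(2m)!}=\frac{\lambda^{m}}{m!}.
\]
The odd moments of $\vec{v}\T\vec{c}$ vanish, so~\eqref{eq:poisson} follows, and its term $m=0$ shows that $M(\vec{v})\geq1$.
Finally, $1\leq r_{m}\leq e^{m(m-1)/d}$ and $\E[N(N-1)]=\lambda^{2}$, so Jensen's inequality gives $e^{-\lambda^{2}/d}\leq\E[1/r_{N}]\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Put $\vec{v}=\sum_{i=1}^{k}\vec{w}_{i}$, $\lambda=\norm{\vec{v}}^{2}/(2d)\leq\kappa^{2}k^{2}/2$ and $\eta=2k\epsilon_{z}+\kappa\binom{k}{2}\epsilon_{2}$.
We compare the random variables
\[
P=\prod_{i=1}^{k}\frac{\exp(\vec{w}_{i}\T\vec{c}_{i})}{Z_{c_{i}}}
\qquad\text{and}\qquad
H=\exp(\vec{v}\T\vec{c}_{1}),
\]
whose means are $p=p(w_{1},\ldots,w_{k})$ and $M(\vec{v})$.

Let $\cB$ be the event that $|Z_{c_{i}}/Z-1|>\epsilon_{z}$ for some $i\leq k$, so that $\Pr[\cB]\leq k\delta$.
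By~\eqref{eq:norms}, $|\vec{w}_{i}\T(\vec{c}_{i}-\vec{c}_{1})|\leq\kappa(i-1)\epsilon_{2}$.
Since $|\log(1+x)|\leq2|x|$ for $|x|\leq1/2$, outside $\cB$ we have
\[
\left|\log\frac{Z^{k}P}{H}\right|
=\left|\sum_{i=1}^{k}\vec{w}_{i}\T(\vec{c}_{i}-\vec{c}_{1})-\sum_{i=1}^{k}\log\frac{Z_{c_{i}}}{Z}\right|\leq\eta.
\]
On $\cB$ we use only $0\leq P\leq1$. Thus, on every path of the walk,
\begin{equation}
\label{eq:pointwise}
e^{-\eta}\left(H-H\bad\right)\leq Z^{k}P\leq e^{\eta}H+Z^{k}\bad.
\end{equation}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sphere}, $\E[H\bad]\leq\sqrt{k\delta\,M(2\vec{v})}\leq\sqrt{k\delta}\,e^{2\lambda}$.
Taking expectations in~\eqref{eq:pointwise} and dividing by $M(\vec{v})\geq1$ therefore gives
\begin{equation}
\label{eq:ratio}
e^{-\eta}(1-\rho)\leq\frac{Z^{k}p}{M(\vec{v})}\leq e^{\eta}(1+\rho),
\qquad
\rho=\max\left\{k\delta Z^{k},\ \sqrt{k\delta}\,e^{2\lambda}\right\}.
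\end{equation}

It remains to check that $\rho$ is negligible.
Because $Z_{c}\geq Z/2$ with probability at least $1/2$, Lemma~\ref{lem:sphere} gives
\begin{equation}
\label{eq:Zbound}
Z\leq4\,\E[Z_{c}]=4\sum_{w\in\cV}M(\vec{w})\leq4ne^{\kappa^{2}/2}.
\end{equation}
Let $L=\log n$ and suppose that $k\leq bL$, so that $k\leq L$ and $aL\geq16$.
Then $\log(kZ^{k})$ and $\log(\sqrt{k}\,e^{2\lambda})$ are both at most $(4+\kappa^{2})kL\leq aL^{2}/4$, whereas $\delta\leq\sqrt{\delta}\leq e^{-aL^{2}/2}$.
Hence $\rho\leq e^{-aL^{2}/4}\leq n^{-4}\leq1/(2d)$, and taking logarithms in~\eqref{eq:ratio} yields
\begin{equation}
\label{eq:compare}
\left|\log p+k\log Z-\log M(\vec{v})\right|\leq\eta+1/d.
\end{equation}
By Lemma~\ref{lem:sphere}, $|\log M(\vec{v})-\lambda|\leq\lambda^{2}/d\leq\kappa^{4}k^{4}/(4d)$.
This proves~\eqref{eq:main} with $C_{k}=1+\kappa^{4}k^{4}/4$.

The remaining vocabulary sizes, $d\leq n<e^{k/b}$, are absorbed into the constant.
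By~\eqref{eq:norms}, $|\log(Z_{c}/n)|\leq\kappa\sqrt{d}$ for every unit vector $\vec{c}$.
It follows that $|\log(n^{k}p)|\leq2k\kappa\sqrt{d}$ and, by~\eqref{eq:conc}, that $|\log(Z/n)|\leq\kappa\sqrt{d}+1$.
The left side of~\eqref{eq:main} is thus at most $k(3\kappa\sqrt{d}+1)+\kappa^{2}k^{2}/2$.
Since $d<e^{k/b}$, this is at most $C_{k}/d$ for some $C_{k}$ depending only on $k$, $\kappa$ and $a$.
\end{proof}

\begin{thebibliography}{8}

\bibitem[Amos(1974)]{Amos1974}
D.~E. Amos.
\newblock Computation of modified Bessel functions and their ratios.
\newblock \emph{Mathematics of Computation}, 28:239--251, 1974.

\bibitem[Arora et~al.(2016)]{Arora2016}
Sanjeev Arora, Yuanzhi Li, Yingyu Liang, Tengyu Ma, and Andrej Risteski.
\newblock A latent variable model approach to PMI-based word embeddings.
\newblock \emph{Transactions of the Association for Computational Linguistics}, 4:385--399, 2016. arXiv:1502.03520.

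\bibitem[Bollegala et~al.(2018)]{Bollegala2018}
Danushka Bollegala, Yuichi Yoshida, and Ken-ichi Kawarabayashi.
\newblock Using $k$-way co-occurrences for learning word embeddings.
\newblock In \emph{Proc.\ of AAAI}, pages 5037--5044, 2018. arXiv:1709.01199.

\bibitem[Bollegala et~al.(2021)]{Bollegala2021}
Danushka Bollegala, Huda Hakami, Yuichi Yoshida, and Ken-ichi Kawarabayashi.
\newblock RelWalk: A latent variable model approach to knowledge graph embedding.
\newblock In \emph{Proc.\ of EACL}, 2021. arXiv:2101.10070.

\bibitem[Dippel et~al.(2020)]{Dippel2020}
Matthew Dippel, Adam Kiezun, Tanay Mehta, Ravi Sundaram, Srikanth Thirumalai, and Akshar Varma.
\newblock Attention improves concentration when learning node embeddings.
\newblock arXiv:2006.06834, 2020.

\bibitem[Frandsen and Ge(2019)]{Frandsen2019}
Abraham Frandsen and Rong Ge.
\newblock Understanding composition of word embeddings via tensor decomposition.
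\newblock In \emph{Proc.\ of ICLR}, 2019. arXiv:1902.00613.

\bibitem[Mardia and Jupp(2000)]{Mardia2000}
Kanti~V. Mardia and Peter~E. Jupp.
\newblock \emph{Directional Statistics}.
\newblock Wiley, 2000.

\bibitem[Xu et~al.(2023)]{Xu2023}
Zhiwei Xu, Ziming Gan, Doudou Zhou, Shuting Shen, Junwei Lu, and Tianxi Cai.
\newblock Inference of dependency knowledge graph for electronic health records.
\newblock arXiv:2312.15611, 2023.

\end{thebibliography}

\end{document}
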